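\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\sz}{\mathsf{z}}

\begin{document}
\begin{center}
{\Large\bf Coverage accuracy of grouped empirical likelihood\\[1mm] via Gaussian calibration}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{6mm}\noindent{\bf Abstract}

Grouped empirical likelihood (GEL) gives one weight to each of $n$ equal groups formed from $N$ independent and identically distributed observations. Its Wilks theorem needs $n\to\infty$, and the error of the chi-square calibration is governed by $n$. We calibrate GEL by its distribution under $n$ Gaussian vectors, and keep the number $r$ of estimating functions fixed. Under four moments and Cram\'er's condition, the error of this calibration is $O(1/N)$, uniformly over all $n>r$, all group sizes, and critical values bounded away from zero. This rate is sharp for every $n$, and fewer moments do not suffice. Cram\'er's condition can be dropped when $K\log N\le n\le N^{2/5}$ for a large constant $K$, although ungrouped empirical likelihood can then have error of order $N^{-1/2}$. For smooth, identified estimating equations with fourth-moment envelopes, we also treat the over-identified likelihood ratio and the estimator. The error is $O(N^{-1}+e^{-cn})$ for the ratio, if Cram\'er's condition holds or $n\le N^{2/5}$, and $O(N^{-1/2}+e^{-cn})$ for linear combinations of the estimator.

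\vspace{4mm}\noindent{\bf KEY WORDS:} Berry--Esseen bound; coverage error; discrete data; estimating equation; massive data.

\section{Introduction}

Owen \cite{owen88,owen90} introduced empirical likelihood (EL) to obtain likelihood ratio confidence regions without a parametric model, and Qin and Lawless \cite{ql} developed it for estimating equations. With $N$ observations, the coverage error of EL is $O(1/N)$ under Cram\'er's condition and sufficiently many moments. The leading error term was found by DiCiccio et al.\ \cite{dhr} for smooth functions of means, and by Chen and Cui \cite{cc} for moment restrictions.

Several methods reduce the cost of EL on massive data. Jaeger and Lazar \cite{jl} multiply the likelihoods of subsamples, and Ma et al.\ \cite{mwz} apply EL to subsample estimators. The grouped empirical likelihood (GEL) of Wang and Xiong \cite{wx} uses a common weight within each of $n$ groups of size $m=N/n$. This amounts to EL on the group means of the estimating functions, as in the split sample mean EL of Liu et al.\ \cite{lcy} and the blockwise EL of Kitamura \cite{kit}. Theorems 1 and 2 of \cite{wx}, like those of \cite{lcy}, give asymptotic normality of the estimator and a chi-square limit for the likelihood ratio as $n\to\infty$. They give no error bound.

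The computational gain comes from keeping $n$ small, and then the chi-square approximation can be poor however large $N$ is. In a five-parameter example with $N=10^4$, Table 4 of \cite{lcy} reports sizes $0.266$ at $n=20$ and $0.122$ at $n=40$ for a nominal level of $0.05$. A natural remedy is to use the exact distribution of the statistic under Gaussian data. This calibration is due to Tsao \cite{tsaoE} for ordinary EL, and pivotal limits of this kind were obtained for blockwise EL by Zhang and Shao \cite{zs}. The closest result on accuracy that we know is by He and Lam \cite{hl}. They prove an $O(1/m)$ coverage error for symmetric batching $t$-intervals under Cram\'er's condition, with the number of batches fixed.

In this paper we bound the error of Gaussian calibration uniformly in $n$ and $m$. The number $r$ of estimating functions is fixed, and critical values are bounded away from zero. Under four moments and Cram\'er's condition, the error is at most $C/N$ for every $n>r$ and $m\ge1$. Thus the condition $n\to\infty$ is removed, and GEL attains the order of coverage error of uncorrected full-sample EL. Neither the rate nor the moment order can be improved. If $K\log N\le n\le N^{2/5}$ for a large constant $K$, four moments alone give the same bound. This includes binary data, for which the error of full-sample EL is of order $N^{-1/2}$. Under further smoothness and identification conditions we treat the over-identified likelihood ratio and the estimator, with an additional error $Ce^{-cn}$.

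The proofs use Lindeberg's replacement method and the familiar cancellation of odd terms, which also appears in \cite{hl}. Characteristic functions are bounded by conditioning on most observations, in the spirit of Bentkus et al.\ \cite{bgz}, and by the symmetrization method of G\"otze \cite{gotze}. The main work is to make these estimates uniform in both $n$ and $m$.

Section \ref{s:gel} recalls GEL. Section \ref{s:cal} describes the calibration and states the main results. Section \ref{s:over} treats the over-identified ratio, Section \ref{s:low} gives the lower bound, and Section \ref{s:con} concludes. The Appendix contains the proofs.

\section{Grouped empirical likelihood}\label{s:gel}

Let $X_{ij}$, $i\le n$, $j\le m$, be independent copies of $X$, and let $N=nm$. The true parameter $\theta_0\in\Theta\subset\R^p$ satisfies $\E g(X,\theta_0)=0$, where $g$ takes values in $\R^r$ and $r\ge p$. We write $\|\cdot\|$ for the Euclidean norm and a prime for transposition. For an array $y=(y_1,\dots,y_n)$ of vectors, define
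\begin{equation}\label{primal}
\ell(y)=-2\log\sup\Big\{\prod_{i=1}^n nw_i:\ w_i\ge0,\ \sum_{i=1}^n w_i=1,\ \sum_{i=1}^n w_iy_i=0\Big\},
\end{equation}
with $\ell(y)=\infty$ if no positive weights are feasible. Lagrange duality gives
\begin{equation}\label{dual}
\ell(y)=\sup_t L(y,t),\qquad L(y,t)=2\sum_{i=1}^n\log(1+t'y_i),
\end{equation}
where $t$ is restricted by $1+t'y_i>0$ for all $i$. If $0$ is interior to the convex hull of the $y_i$, there is a unique maximizer $t=t(y)$, and
\begin{equation}\label{score}
nw_i=\frac1{1+t'y_i},\qquad \sum_{i=1}^n\frac{y_i}{1+t'y_i}=0,\qquad \sum_{i=1}^n\frac1{1+t'y_i}=n.
\end{equation}
The value $\ell(y)$ does not change when one invertible matrix is applied to every $y_i$.

Put $\bar g_i(\theta)=m^{-1}\sum_j g(X_{ij},\theta)$. The GEL ratio $R_G$ of \cite{wx} satisfies
\[
\ell_G(\theta):=-2\log R_G(\theta)/m=\ell\big(\bar g_1(\theta),\dots,\bar g_n(\theta)\big).
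\]
Let $\hat\theta$ be any measurable minimizer of $\ell_G$ over $\Theta$, and let
\[
W=\ell_G(\theta_0)-\ell_G(\hat\theta),
\]
with $W=\infty$ if $\ell_G(\theta_0)=\infty$. Define
\[
\Sigma=\E\{g(X,\theta_0)g(X,\theta_0)'\},\qquad \Gamma=\E\{\partial g(X,\theta_0)/\partial\theta'\},\qquad V=(\Gamma'\Sigma^{-1}\Gamma)^{-1}.
\]
Under three moments and two derivatives, the limits in \cite{wx} are $\mathcal N(0,V)$ for $\sqrt N(\hat\theta-\theta_0)$ and $\chi^2_p$ for $W$, as $n\to\infty$. When $r>p$, the statistic in the proof of their Theorem 2 is $W$, while $\ell_G(\theta_0)$ itself has the limit $\chi_r^2$. We study both statistics.

\section{Gaussian calibration}\label{s:cal}

Let $Z=(Z_1,\dots,Z_n)$ consist of independent $\mathcal N(0,I_r)$ vectors, where $n>r$. Superscripts $(1)$ and $(2)$ denote the first $p$ and the last $r-p$ coordinates. Define
\[
F_{n,r}(x)=\Pr\{\ell(Z)\le x\},\qquad F_{n,r,p}(x)=\Pr\{\ell(Z)-\ell(Z^{(2)})\le x\}.
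\]
The difference is taken to be $\infty$ if $\ell(Z)=\infty$, and $\ell(Z^{(2)})=0$ if $r=p$. Let $\sigma_n^2=n\sum_iw_i^2$, where the $w_i$ are the weights \eqref{score} of $Z^{(2)}$. Set $\sigma_n=1$ if $r=p$ or if these weights do not exist. The usual EL expansion \cite{owen90} shows that $\sigma_n\to1$ in probability, and that the two distributions tend to $\chi_r^2$ and $\chi_p^2$.

Both distribution functions are continuous on $\R$. Indeed, where the difference is finite, its gradient in $Z_i^{(1)}$ is $2t^{(1)}/(1+t'Z_i)$. This vanishes only on the null event $\sum_iw_iZ_i^{(1)}=0$. By Wendel's formula \cite{wendel,tsaoB}, both distributions put the mass
\[
\pi_{n,r}=2^{1-n}\sum_{k=0}^{r-1}\binom{n-1}{k}
\]
at infinity. A finite critical value therefore exists whenever $\pi_{n,r}<\alpha$. For $r=1$ and $\alpha=0.05$, six groups are enough. Algorithm \ref{alg} gives the procedure. Its critical value depends only on $(n,r,\alpha)$ and can be tabulated in advance. Our bounds refer to the exact value.

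\begin{algorithm}[t]
\caption{\quad GEL confidence region with Gaussian calibration.}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $N$ observations; the function $g$; a level $\alpha\in(0,1)$; a divisor $n$ of $N$ with $\pi_{n,r}<\alpha$.
\STATE Find $x_{n,\alpha}$ such that $F_{n,r}(x_{n,\alpha})=1-\alpha$.
\STATE Form $n$ equal groups, independently of the observed values.
\STATE \textbf{Output:} $\{\theta:\ell_G(\theta)\le x_{n,\alpha}\}$.
\end{algorithmic}
\end{algorithm}

Each theorem uses some of the following conditions.

\begin{enumerate}[label={},leftmargin=*]
\item \textbf{Condition 1.} $\Sigma$ is positive definite, and $\xi=\Sigma^{-1/2}g(X,\theta_0)$ satisfies $\E\|\xi\|^4\le\beta<\infty$.
\item \textbf{Condition 2.} (Cram\'er's condition.) $\sup_{\|a\|\ge1}|\E e^{\ii a'\xi}|\le\rho<1$.
\item \textbf{Condition 3.} $\Theta$ is compact and convex, $\theta_0$ is an interior point and the only zero of $\E g(X,\theta)$ in $\Theta$, and $\Gamma$ has rank $p$.
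\item \textbf{Condition 4.} $g(x,\cdot)$ is four times continuously differentiable near $\Theta$. Its derivatives of orders $0$ to $4$ are bounded on $\Theta$ by a function $H(x)$ with $\E H(X)^4<\infty$.
\end{enumerate}

We begin with the estimator.

\begin{theorem}\label{t:est}
Under Conditions 1, 3 and 4, there are $C,c>0$ such that, for all $n>r$ and $m\ge1$,
\[
\sup_{a\ne0}\ \sup_{x\in\R}\left|\Pr\left\{\frac{\sqrt N\,a'(\hat\theta-\theta_0)}{(a'Va)^{1/2}}\le x\right\}-\E\,\Phi(x/\sigma_n)\right|\le C\big(N^{-1/2}+e^{-cn}\big),
\]
where $\Phi$ is the standard normal distribution function.
\end{theorem}

Thus a multiple of $\log N$ groups gives the Berry--Esseen rate of a mean of $N$ observations. The approximating law is a normal scale mixture, as in the fixed-smoothing theory of the generalized method of moments \cite{sun}.

Our main result concerns the likelihood ratio. Fix $x_0>0$, and put
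\[
\mathcal D_{n,m}=\sup_{x\ge x_0}\big|\Pr\{-2\log R_G(\theta_0)/m\le x\}-F_{n,r}(x)\big|.
\]

\begin{theorem}\label{t:main}
Suppose that Condition 1 holds, and let $n>r$ and $m\ge1$.
\begin{enumerate}[label=(\alph*)]
\item Under Condition 2,
\[
\mathcal D_{n,m}\le C/N,
\]
where $C$ depends only on $r,\beta,\rho$ and $x_0$.
\item Without Condition 2, $\mathcal D_{n,m}\le C(N^{-1/2}+e^{-cn})$. If also $n\le N^{2/5}$, then
\[
\mathcal D_{n,m}\le C(N^{-1}+e^{-cn}).
\]
Here $C,c>0$ depend only on $r,\beta$ and $x_0$.
\end{enumerate}
\end{theorem}

For fixed $\alpha$, the values $x_{n,\alpha}$ are positive and have a positive limit. Under Conditions 1 and 2, the region in Algorithm \ref{alg} therefore has coverage $1-\alpha+O(1/N)$, uniformly over all admissible $n$.

Part (a) also identifies the error of the chi-square calibration. For Gaussian data the expansion in \cite{dhr} reads
\[
F_{n,r}(x)=\Pr(\chi_r^2\le x)-\frac{r+2}{2n}\,xf_r(x)+o(1/n),
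\]
where $f_r$ is the $\chi_r^2$ density. Under Conditions 1 and 2, that calibration thus has error of exact order $1/n$ as $n,m\to\infty$. Gaussian calibration gains a factor of order at least $m$.

Theorem \ref{t:main} needs no smoothness in $\theta$, so part (b) covers quantiles as well as binary and count data. Here grouping improves on ordinary EL. If $\xi=\pm1$ and $m=1$, the statistic is a function of a binomial count and has atoms of order $N^{-1/2}$ in $(x_0,\infty)$. No continuous distribution function approximates it uniformly at a faster rate. With $c^{-1}\log N\le n\le N^{2/5}$ groups, the error for the same data is $O(1/N)$.

\section{Over-identified GEL}\label{s:over}

When $r>p$, tests of $\theta=\theta_0$ are usually based on $W$. Put
\[
\mathcal D^*_{n,m}=\sup_{x\ge x_0}\big|\Pr(W\le x)-F_{n,r,p}(x)\big|.
\]

\begin{theorem}\label{t:over}
Under Conditions 1, 3 and 4, the following hold for $n>r$ and $m\ge1$, with $C,c>0$ independent of $n$ and $m$.
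\begin{enumerate}[label=(\alph*)]
\item If Condition 2 holds, or if $n\le N^{2/5}$, then $\mathcal D^*_{n,m}\le C(N^{-1}+e^{-cn})$.
\item In all cases $\mathcal D^*_{n,m}\le C(N^{-1/2}+e^{-cn})$. Moreover, $\mathcal D^*_{n,m}\to0$ as $N\to\infty$, whether or not $n\to\infty$.
\end{enumerate}
\end{theorem}

The reference law depends only on $(n,r,p)$, even when $g$ is nonlinear. Algorithm \ref{alg} applies with $F_{n,r,p}$ and $\ell_G(\theta)-\ell_G(\hat\theta)$ in place of $F_{n,r}$ and $\ell_G(\theta)$.

\section{Lower bound}\label{s:low}

We now consider the mean, $g(X,\theta)=X-\theta\in\R^r$.

\begin{theorem}\label{t:low}
Fix $2<k\le4$ and $0<x_0\le x_1<\infty$. There are $C,c>0$ such that, for every large $N$, some distribution of $X$ satisfies $\E\|\xi\|^k\le C$, Condition 2 with $\rho=e^{-1/4}$, and
\[
\Pr\{\ell_G(\theta_0)\le x\}\le F_{n,r}(x)-cN^{1-k/2}
\]
for all $x\in[x_0,x_1]$ and all factorizations $N=nm$ with $n>r$.
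\end{theorem}

The case $k=4$ shows that Theorem \ref{t:main}(a), as a bound over its class of distributions, is sharp for every number of groups. The case $k<4$ shows that its fourth moment cannot be replaced by a lower one.

\section{Conclusion}\label{s:con}

Under four moments and Cram\'er's condition, Gaussian calibration gives GEL a coverage error of order at most $1/N$ whenever the critical value is finite. With $K\log N\le n\le N^{2/5}$ groups and $K$ large, this holds for discrete data too.

These are statements about null distributions in fixed dimension, and the constants have not been evaluated. They do not say that regions based on few groups are as small as those of full-sample EL. The rates also use stronger assumptions than the limit theorems of \cite{wx}. We have not determined whether $e^{-cn}$ can be removed from Theorem \ref{t:over}(a), and the exponent $2/5$ has not been optimized.

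\clearpage
\appendix
\section{Appendix}

We first fix notation and state three lemmas. Their proofs are followed by those of the theorems.

Put $\eps=N^{-1/2}$. For an array $U=(u_1,\dots,u_n)$ of vectors, let
\[
\|U\|_*^2=\sum_i\|u_i\|^2+\Big\|\sum_iu_i\Big\|^2.
\]
Distances and derivatives for arrays refer to this Hilbert norm, and $\partial_i$ is the gradient in $u_i$. We use a scale parameter $R\ge2$. The positive constants $C,c$ never depend on $n,m,x,R$ or the frequency $s$ introduced below, and
\[
a\lesssim b\quad\text{means}\quad a\le CR^Cb.
\]
Except in Lemma \ref{l:reg}, we have $R\le4\log N$, so the hidden factor is eventually smaller than any positive power of $N$. We may assume that $N$ is large, since the upper bounds are otherwise trivial. Fix a smooth nonincreasing function $\omega$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

Let $\zeta\in\R^q$ be a centered vector with finite fourth moment whose first $r$ coordinates are $\xi$. For Theorem \ref{t:main}, take $\zeta=\xi$. For Theorems \ref{t:est} and \ref{t:over}, first transform $g$ and $\theta$ linearly so that $\Sigma=I_r$ and $\Gamma=(I_p,0)'$. Then let $\zeta$ list the entries of
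\[
\partial_\theta^kg(X,\theta_0)-\Gamma_k,\quad 0\le k\le3,\qquad\text{where }\Gamma_k=\E\,\partial_\theta^kg(X,\theta_0).
\]
Write $u_{i,k}$ for the corresponding blocks of $u_i\in\R^q$. Given $U$, the letter $y$ denotes the array of the first $r$ coordinates of the $u_i$.

Let $\gamma$ be centered Gaussian with the covariance of $\zeta$. Put $\bar\zeta=\zeta\,\I\{\|\zeta\|\le\sqrt N\}$, and define $\bar\gamma$ likewise. We use the random arrays
\[
\sU_i=\eps\sum_j\bar\zeta_{ij},\qquad \sG_i=\eps\sum_j\bar\gamma_{ij},\qquad \sy_i=\eps\sum_j\xi_{ij},\qquad \sz_i=Z_i/\sqrt n.
\]
Thus $\ell_G(\theta_0)=\ell(\sy)$. With $Z$ built from the $\gamma_{ij}$, the first $r$ coordinates of $\sU$ and $\sG$ equal $\sy$ and $\sz$ outside an event of probability $C/N$.

A \emph{hybrid} is an array formed like $\sU$ from $N$ independent summands. Each is distributed as $\bar\zeta$ or $\bar\gamma$, except that at most two may be constants of norm at most $\sqrt N$. For independent centered vectors $\eta_j$ in a Hilbert space, \cite[Section 3]{pinelis} gives
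\[
\Pr\Big(\Big\|\sum\eta_j\Big\|\ge x\Big)\le2\exp\Big\{-x+\sum\E\big(e^{\|\eta_j\|}-1-\|\eta_j\|\big)\Big\}.
\]
In the norm $\|\cdot\|_*$, a hybrid has bounded mean, bounded increments and bounded total variance. Hence every hybrid $U$ satisfies
\begin{equation}\label{tail}
\Pr(\|U\|_*\ge x)\le Ce^{-x}.
\end{equation}

Call $y$ \emph{regular} if $\|y\|_*\lesssim1$, the least eigenvalue of $\sum y_iy_i'$ is $\gtrsim1$, and $t(y)$ exists with $\|t(y)\|\lesssim1$. For a constant $\kappa_0>0$, define
\[
\kappa(y)=\min_{\|v\|=1}\sum_i\{(v'y_i)^-\}^2,\qquad
\chi(y)=\omega\Big(\frac{\kappa_0}{r}\operatorname{tr}\Big(\sum_iy_iy_i'\Big)^{-1}\Big)\,\omega\Big(\frac{\kappa_0^2\|t(y)\|^2}{1+\|\sum_iy_i\|^2}\Big).
\]
Set $\chi(y)=0$ if $0$ is not interior to the convex hull. The same definitions apply to $y^{(2)}$, with $\chi(y^{(2)})=1$ if $r=p$.

\begin{lemma}\label{l:reg}
\begin{enumerate}[label=(\alph*)]
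\item If $y$ is regular, then $1\lesssim1+t(y)'y_i\lesssim1$. The functions $t$ and $\ell$ extend holomorphically to a complex ball of radius $\gtrsim1$ about $y$, and $L$ to such a ball about $(y,t(y))$. There they and their derivatives of each fixed order are $\lesssim1$.
\item The function $\chi$ is smooth, even and permutation invariant. On $\|y\|_*\le R$, its derivatives of each fixed order are $\lesssim1$ and its support consists of regular arrays. If $\kappa(y)\ge\kappa_0$, then $\chi(y)=\chi(y^{(2)})=1$.
\item Let $Y_1,\dots,Y_n\in\R^r$ be independent. Suppose that all but at most two have mean zero, covariance at least $I_r$ and fourth moment at most $\beta_1$. For a small $\kappa_0$ depending only on $r$ and $\beta_1$,
\[
\Pr\{\kappa(Y/\sqrt n)<2\kappa_0\}\le Ce^{-cn}.
\]
\end{enumerate}
\end{lemma}

The fourth moments of $\sqrt n\,\sy_i$ are bounded uniformly in $m$. We fix $\kappa_0$ so that (c) applies to $\sy$, to $\sz$, and to $\sy$ plus an independent copy of $b\sz$ for any $b\in[0,1]$. Put
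\[
\hat t=\begin{pmatrix}0\\ t(y^{(2)})\end{pmatrix}\in\R^r,\qquad h_0(y)=-\sum_i\frac{y_i^{(1)}}{1+\hat t'y_i},\qquad
\mathcal U_R=\{U:\|U\|_*\le R,\ \chi(y)\chi(y^{(2)})\ne0\}.
\]

\begin{lemma}\label{l:red}
Assume Conditions 1, 3 and 4. For any fixed $\kappa_0>0$ there are functions $J(U,\lambda)$ and $\hat h(U,\lambda)$, the same for all $R$, with the following properties. Within distance $\gtrsim1$ of $\mathcal U_R\times\{0\}$ they are smooth, they and their derivatives of each fixed order are $\lesssim1$, and
\[
J(U,0)=\ell(y^{(2)}),\qquad \hat h(U,0)=h_0(y),\qquad J(-U,-\lambda)=J(U,\lambda).
\]
Outside an event of probability $C/N$, the relation $\sU\in\mathcal U_{4\log N}$ implies
\[
|\ell_G(\hat\theta)-J(\sU,\eps)|\le\eps^2,\qquad \|\sqrt N(\hat\theta-\theta_0)-\hat h(\sU,\eps)\|\le\eps.
\]
\end{lemma}

\begin{lemma}\label{l:comp}
Let $A(y)$ be smooth with values in $[0,1]$. Let $T(U,\lambda)$ be a real function such that $T_0=T(\cdot,0)$ depends only on $y$, and let $A$ and $T_0$ be invariant under permutations of the groups. Consider the following properties, required for every $R\in[2,4\log N]$ within a distance $\delta\gtrsim1$ of $\{(U,0):\|U\|_*\le R,\ A(y)\ne0\}$.
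\begin{enumerate}[label=(\roman*)]
\item $T$ is smooth, $A$, $T$ and their derivatives of each fixed order are $\lesssim1$, and $\|\partial_iT_0\|\gtrsim1$ for every $i$.
\item $A(-y)=A(y)$ and $T(-U,-\lambda)=T(U,\lambda)$.
\item The Hessian of $T_0$ in $y$ is the sum of a matrix of rank at most $2r$ and a block diagonal matrix with symmetric $r\times r$ blocks $\Omega_i$, where $1\lesssim\|\Omega_i\|\lesssim1$.
\end{enumerate}
Let $S$ be a statistic such that, outside an event of probability $C/N$, we have $|S-T(\sU,\eps)|\le\eps_*$ whenever $A(\sy)\ne0$ and $\|\sU\|_*\le4\log N$. Then
\[
\sup_x\big|\E[A(\sy)\I\{S>x\}]-\E[A(\sz)\I\{T_0(\sz)>x\}]\big|\le C\eps_*
\]
in each of the following cases:
\begin{enumerate}[label=(\arabic*)]
\item $\eps_*=\eps$ and (i) holds;
\item $\eps_*=\eps^2$, (i)--(iii) hold, and Condition 2 holds;
\item $\eps_*=\eps^2$, (i)--(iii) hold, and $K\log N\le n\le N^{2/5}$ for a sufficiently large constant $K$.
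\end{enumerate}
\end{lemma}

\subsection{Proof of Lemma \ref{l:reg}}
\begin{proof}
(a) Put $a_i=t(y)'y_i$, so that $|a_i|\lesssim1$. By \eqref{score},
\begin{equation}\label{identity}
t(y)'\sum_iy_i=\sum_i\frac{a_i^2}{1+a_i}.
\end{equation}
The $i$th term is nonnegative and at least $(1+a_i)^{-1}-2$. Hence $1+a_i\gtrsim1$. Now write
\begin{align*}
F(u,t)&:=\sum_i\frac{u_i}{1+t'u_i}=\sum_iu_i-\sum_i\frac{u_i(t'u_i)}{1+t'u_i},\\
L(u,t)&=2t'\sum_iu_i+2\sum_i\{\log(1+t'u_i)-t'u_i\}.
\end{align*}
On a complex ball of radius $\gtrsim1$ about $(y,t(y))$, the real part of $1+t'u_i$ is $\gtrsim1$. The $i$th terms of the last sums are then $\lesssim\|u_i\|^2$. So $F$ and $L$ are holomorphic and $\lesssim1$ there.

At the center, $-\partial_tF=M(y):=\sum_iy_iy_i'/(1+a_i)^2$, and $\|M(y)^{-1}\|\lesssim1$. By Cauchy's estimates, $t\mapsto t+M(y)^{-1}F(u,t)$ is a contraction of a ball of radius $\gtrsim1$ about $t(y)$, for all $u$ in a smaller ball of radius $\gtrsim1$ about $y$. Its fixed point is holomorphic in $u$. For real $u$ it is real and equals $t(u)$, by concavity of $L$. Cauchy's estimates on a ball of half the radius give the derivative bounds. None of these estimates involves $n$.

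(b) If $\chi(y)\ne0$ and $\|y\|_*\le R+1$, then $y$ is regular by the definition of $\chi$. By (a), the two arguments of $\omega$ are smooth, with derivatives $\lesssim1$, on balls of a common radius about all such points. These balls cover the closure of the set of such points. This proves smoothness and the bounds, and the symmetries are immediate.

If $\kappa(y)\ge\kappa_0$, then $0$ is interior to the hull and $\sum y_iy_i'\ge\kappa_0I_r$. Keeping only the terms with $a_i<0$ in \eqref{identity} gives $\kappa_0\|t(y)\|\le\|\sum y_i\|$. Hence $\chi(y)=1$. The same applies to $y^{(2)}$, since $\kappa(y^{(2)})\ge\kappa(y)$.

(c) We may assume $n\ge4$ and discard the two exceptional vectors. For a unit vector $v$, H\"older's inequality gives $\E(v'Y_i)^-=\frac12\E|v'Y_i|\ge c$. Thus $\E[(v'Y_i)^-\I\{\|Y_i\|\le b\}]\ge c/2$ for a large constant $b$. These variables are bounded by $b$ and are $b$-Lipschitz in $v$. Hoeffding's inequality on a fixed finite net of the sphere shows that $\min_vn^{-1}\sum_i(v'Y_i)^-$ exceeds a positive constant with probability at least $1-Ce^{-cn}$. The Cauchy--Schwarz inequality completes the proof.
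\end{proof}

\subsection{Proof of Lemma \ref{l:red}}
\begin{proof}
\emph{Step 1: construction.} For $h\in\R^p$, define
\[
P_i(U,\lambda,h)=\sum_{k=0}^3\frac{\lambda^k}{k!}u_{i,k}[h^{\otimes k}]+\frac1n\sum_{k=1}^3\frac{\lambda^{k-1}}{k!}\Gamma_k[h^{\otimes k}].
\]
Then $P_i(U,0,h)=y_i+\Gamma h/n$ and $P(-U,-\lambda,-h)=-P(U,\lambda,h)$.

Let $U\in\mathcal U_R$. The splitting used for $F$ above shows that $h_0$ is holomorphic and $\lesssim1$ within distance $\gtrsim1$ of $y$. Put $\hat y=P(U,0,h_0)$. Since $\hat t'\Gamma=0$, equation \eqref{score} for $y^{(2)}$ gives $F(\hat y,\hat t)=0$. So $\hat t$ maximizes $L(\hat y,\cdot)$, and $\ell(\hat y)=\ell(y^{(2)})$.

The weights $w_i$ of $y$ satisfy $w_i\lesssim1/n$ and $\sum w_i\hat y_i=\Gamma h_0/n$. By Jensen's inequality, $n(v'\Gamma h_0/n)^2\lesssim\sum(v'\hat y_i)^2$ for every $v$. Hence $\sum(v'y_i)^2\lesssim\sum(v'\hat y_i)^2$, and $\hat y$ is regular.

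By Lemma \ref{l:reg}, $\ell(P(U,\lambda,h))$ is holomorphic and $\lesssim1$ within distance $\gtrsim1$ of $(U,0,h_0)$. At $\lambda=0$, its gradient in $h$ is $2\Gamma't(P(U,0,h))$, by \eqref{score}. This vanishes at $h_0$. Differentiating $F=0$ and using $\hat t'\Gamma=0$ shows that the Hessian at $h_0$ is $2\Gamma'M(\hat y)^{-1}\Gamma$, whose least eigenvalue is $\gtrsim1$.

The contraction argument of Lemma \ref{l:reg} now gives a holomorphic critical point $\hat h(U,\lambda)$ with $\hat h(U,0)=h_0$. Put $J=\ell(P(U,\lambda,\hat h))$. The derivative bounds follow from Cauchy's estimates. For real arguments, $\hat h$ is the minimizer on a ball of radius $\gtrsim1$ about $h_0$, on which the Hessian remains $\gtrsim1$. The analytic branch in $\lambda$ through $h_0(y)$ is unique. Hence the local definitions agree, and $\hat h(-U,-\lambda)=-\hat h(U,\lambda)$. This gives the symmetry of $J$.

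\emph{Step 2: distant values of $\theta$.} Take $R=4\log N$, and write
\[
\eps\sum_jg(X_{ij},\theta)=\frac{\sqrt N}{n}\mu(\theta)+v_i(\theta),\qquad \mu(\theta)=\E g(X,\theta).
\]
Outside an event of probability $C/N$, no $\zeta_{ij}$ is truncated, $\max H(X_{ij})\le\sqrt N/2$, and $\sum H(X_{ij})\le CN$. The proof of \eqref{tail} applies to the truncated version of $v(\theta)$, uniformly in $\theta$. Use it on a net of $\Theta$ with mesh $1/N$, and use the bound on $\sum H(X_{ij})$ between net points. After excluding a further probability $C/N$, we obtain
\[
\sup_\theta\|v(\theta)\|_*\le b_N:=C\log N.
\]
We work on the remaining event and assume $\sU\in\mathcal U_R$.

Condition 3 gives $\|\mu(\theta)\|\ge c\|\theta-\theta_0\|$. For $\|\theta-\theta_0\|\ge N^{-1/3}$, take $t=\mu(\theta)/(2b_N\|\mu(\theta)\|)$ in \eqref{dual}. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,
\[
\ell_G(\theta)\ge2n\log(1+a/n)-\tfrac32,\qquad a=\frac{\sqrt N\|\mu(\theta)\|}{2b_N}\gtrsim N^{1/6}.
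\]
Jensen's inequality gives $\ell_G(\theta_0)\le2n\log(1+a_0/n)$, where $0\le a_0=t(\sy)'\sum\sy_i\lesssim1$. By Bernoulli's inequality,
\[
\ell_G(\theta)-\ell_G(\theta_0)\ge2\log\frac{1+a}{1+a_0}-\frac32>0.
\]
So every minimizer has the form $\theta_0+\eps h$ with $\|h\|\le N^{1/6}$.

\emph{Step 3: nearby values of $\theta$.} For such $h$, let $y_i(h)=\eps\sum_jg(X_{ij},\theta_0+\eps h)$. Taylor's formula gives
\begin{equation}\label{taylor}
\|y(h)-P(\sU,\eps,h)\|_*\le C\eps^3\|h\|^4.
\end{equation}
Consequently $y_i(h)=\tilde y_i+\Gamma(h-h_0)/n$, where $\|\tilde y-\hat y\|_*\lesssim N^{-1/6}$.

Suppose that $\|h-h_0\|\ge N^{-1/24}$, and take $t=\hat t+N^{-1/12}\Gamma(h-h_0)/\|h-h_0\|$. Since $\partial_tL(\hat y,\hat t)=0$, we have $|L(\tilde y,t)-\ell(\hat y)|\lesssim N^{-1/6}$. Also $t'y_i(h)\ge t'\tilde y_i+N^{-1/8}/n$ and $1\lesssim1+t'\tilde y_i\lesssim1$. Therefore $\ell(y(h))-\ell(\hat y)\gtrsim N^{-1/8}$. As $|\ell(y(h_0))-\ell(\hat y)|\lesssim\eps$, this $h$ is not a minimizer.

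On $\|h-h_0\|\le N^{-1/24}$, \eqref{taylor} and Lemma \ref{l:reg} give $|\ell(y(h))-\ell(P(\sU,\eps,h))|\lesssim\eps^3$. This ball contains $\hat h(\sU,\eps)$. The two minimum values therefore differ by $\lesssim\eps^3$. By strong convexity, the minimizers differ by $\lesssim\eps^{3/2}$.
\end{proof}

\subsection{Proof of Lemma \ref{l:comp}}
\begin{proof}
\emph{Step 1: reduction to one scale.} Let $R$ run over the powers of two in $[2,4\log N]$. Put $\psi_2(U)=\omega(\|U\|_*^2/2)$ and, for $R\ge4$,
\[
\psi_R(U)=\omega(2\|U\|_*^2/R^2)-\omega(8\|U\|_*^2/R^2).
\]
These functions sum to one on $\|U\|_*\le\log N$. The support $\mathcal K$ of $A_R=A\psi_R$ lies in $\{R/4-1\le\|U\|_*\le R\}$. Define
\[
\nu_1(I)=\E[A_R(\sU)\I\{T(\sU,\eps)\in I\}],\qquad \nu_0(I)=\E[A_R(\sG)\I\{T_0(\sG)\in I\}].
\]
We shall prove that, for every interval $I$,
\begin{equation}\label{goal}
|\nu_1(I)-\nu_0(I)|\lesssim e^{-R/8}\eps_*,\qquad \nu_0(I)\lesssim e^{-R/8}(|I|+\eps_*).
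\end{equation}
The lemma then follows by summing over $R$ and using \eqref{tail}. The second bound allows $x$ to be shifted by $\eps_*$.

Let $B$ be any smooth function supported in $\mathcal K$ whose derivatives of each fixed order, including order zero, are $\lesssim1$. For $|\lambda|\le\eps$, put
\[
\mathcal I(s)=\E\big[B(U)e^{\ii sT(U,\lambda)}\big].
\]
Let $\tau_1=\sqrt N/(C_1R^{C_1})$ and $\tau_2=N/(C_1R^{C_1})$, with $C_1$ large. In Steps 2--5 we show that
\begin{align}
|\mathcal I(s)|&\lesssim(1+|s|)^{-d},&&|s|\le\tau_1,\label{low}\\
|\mathcal I(s)|&\lesssim N^{-6},&&\tau_1\le|s|\le\tau_2.\label{high}
\end{align}
The first bound holds for every hybrid $U$ and every fixed $d$. The second holds for $U=\sU$ and $U=\sG$ in cases (2) and (3).

\emph{Step 2: conditioning.} Call a random summand \emph{small} if its norm is at most $b$. Choose the constant $b$ so large that a summand is small with probability at least $0.9$, and that its first $r$ coordinates then have conditional covariance at least $I_r/2$. In case (2), we also arrange that their conditional characteristic function $\varphi$ is bounded away from one in modulus on $\|a\|\ge1$. The inequality $1-|\varphi(2a)|^2\le4(1-|\varphi(a)|^2)$ then gives
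\begin{equation}\label{cramer}
|\varphi(a)|\le1-c\min(1,\|a\|^2).
\end{equation}

Fix a large integer $D$. Reveal which summands are small, select $D$ disjoint sets of $k$ small summands each, and reveal all the other summands. The selection is specified in each step below, and uses nothing about a selected summand except its smallness. Conditionally,
\[
U=U_0+\Delta,\qquad \Delta=\Delta_1+\dots+\Delta_D.
\]
Here $U_0$ is fixed, and $\Delta_l$ is the array formed from the centered summands $\eta_j$ of the $l$th set. These are independent and bounded by $2b$. Hence $\E\|\Delta_l\|_*^j\le C(\eps\sqrt k)^j$ for each fixed $j$.

In each step we choose a radius $\delta_s$ with $\eps\sqrt k/\delta_s\lesssim|s|^{-1/10}$. We also choose a real polynomial $\Pi$ such that $\Psi(\Delta)=sT(U_0+\Delta,\lambda)-\Pi(\Delta)$ satisfies
\begin{equation}\label{psi}
\|\nabla^j\Psi(\Delta)\|\lesssim\delta_s^{-j},\qquad \|\Delta\|_*\le\delta_s,\quad 1\le j\le D.
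\end{equation}
This is needed only when $U_0$ is within $\delta_s$ of $\mathcal K$. Otherwise the conditional value of $\mathcal I(s)$ is $\lesssim\Pr(\|\Delta\|_*>\delta_s)\lesssim|s|^{-D/10}$.

By \eqref{psi}, the function $B(U_0+\Delta)e^{\ii\Psi(\Delta)}$ differs from its Taylor polynomial of degree $D-1$ by $\lesssim(\|\Delta\|_*/\delta_s)^D$. Inside the ball this is Taylor's theorem. Outside, it follows by bounding the function and each Taylor term separately. Expand the Taylor terms multilinearly in $\Delta_1,\dots,\Delta_D$. Each resulting term omits some $\Delta_l$, over which we integrate first. Conditionally, therefore,
\begin{equation}\label{reduce}
|\mathcal I(s)|\lesssim|s|^{-D/10}+\mathcal M,\qquad
\mathcal M=\max_l\sup\big|\E\big(e^{\ii\Pi(\Delta)}\mid\Delta_j,\ j\ne l\big)\big|.
\end{equation}
The supremum is over the possible values of the other $\Delta_j$. It remains to bound $\mathcal M$.

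\emph{Step 3: proof of \eqref{low}.} The bound is trivial for $|s|\lesssim1$. Otherwise take $k=\lceil N|s|^{-3/2}\rceil$ and $\delta_s=|s|^{-1/2}$, and assume $Dk\le N/2$ and $\delta_s\le\delta/4$. Select the first $Dk$ small summands. This fails with probability at most $e^{-cN}$. The choice $\Pi(\Delta)=s\nabla_UT(U_0,\lambda)[\Delta]$ satisfies \eqref{psi}.

The coefficient of a summand $\eta_j$ in group $i$ is $a=s\eps\,\partial_iT(U_0,\lambda)$. It differs from $s\eps\,\partial_iT_0(U_0)$ by $\lesssim|s|\eps^2$. Since $T_0$ depends only on $y$, (i) gives $\operatorname{Var}(a'\eta_j)\gtrsim s^2/N$. Also $\|a\|\le1/(4b)$ if $C_1$ is large. Hence $|\E e^{\ii a'\eta_j}|\le\exp\{-c\operatorname{Var}(a'\eta_j)\}$, and
\[
\mathcal M\le\exp\{-|s|^{1/2}/(CR^C)\}\lesssim|s|^{-d}.
\]
Taking $D\ge10d$ proves \eqref{low}.

\emph{Step 4: proof of \eqref{high} in case (2).} In this step and the next, take $D=120$, $\delta_s=|s|^{-1/3}$ and
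\begin{equation}\label{quad}
\Pi(\Delta)=s\nabla_UT(U_0,\lambda)[\Delta]+\frac s2\nabla^2T_0(U_1)[\Delta,\Delta],
\end{equation}
where $\|U_1-U_0\|_*\le\delta_s$. Since $|\lambda|\le\eps\le\delta_s$ and $|s|\delta_s^3=1$, condition \eqref{psi} holds. Write $\eta_j^\circ$ for the first $r$ coordinates of $\eta_j$.

Let $k=\lceil N^{1/100}\rceil$. If $m\ge2Dk$, select all summands from the first group and put $U_1=U_0$. If $m<2Dk$, consider the groups whose first summand is small and whose other summands have a sum of norm at most $b\sqrt m$. For large $b$, each group qualifies with probability at least $1/2$. Select the first summands of $Dk$ such groups, and obtain $U_1$ from $U_0$ by setting these groups to zero. Then $\|U_1-U_0\|_*\le Ck\eps\sqrt m\le\delta_s$. Either selection fails with probability at most $e^{-ck}$.

In both situations, all pairs of distinct selected summands are coupled in \eqref{quad} by the same symmetric matrix. In the second situation this follows from the permutation invariance of $T_0$. Fix all the sets but one. Their array has norm at most $Ck\eps$, so up to a constant
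\[
\Pi=\sum_{j=1}^k\{a_j'\eta_j^\circ+\phi_j(\eta_j)\}+s\eps^2v'Qv,\qquad v=\sum_{j=1}^k\eta_j^\circ,
\]
where $\|a_j\|\gtrsim|s|\eps\gtrsim1$, $|\phi_j|\lesssim|s|\eps^2$ and $\|Q\|\lesssim1$.

Put $f(v)=\omega(\|v\|^2/(2bk)^2)\exp(\ii s\eps^2v'Qv)$. The cutoff equals one on the range of $v$. The $j$th derivatives of $f$ are $\lesssim\Lambda^j$, where $\Lambda=1/k+|s|\eps^2k$. Hence, for each fixed $j$,
\[
f(v)=\int e^{\ii a'v}\hat f(a)\,da,\qquad |\hat f(a)|\lesssim k^r(1+\|a\|/\Lambda)^{-j}.
\]
Thus $\int|\hat f|\lesssim k^{2r}$, and the region $\|a\|>\sqrt k\Lambda$ contributes $\lesssim N^{-6}$. In the remaining region $\|a\|\lesssim|s|\eps/\sqrt k$, so $\|a\|\le\|a_j\|/2$ for all $j$.

For such $a$ the expectation factorizes over $j$. By \eqref{cramer}, the $j$th factor has modulus at most
\[
1-c\min(1,\|a_j\|^2)+\sup|\phi_j|.
\]
If $|s|\le N^{3/4}$, the subtracted term is $\gtrsim1$ and the last term is $\lesssim N^{-1/4}$. If $N^{3/4}<|s|\le\tau_2$, the subtracted term is $c$, and the last term is at most $c/2$ for large $C_1$. So the product is at most $\exp\{-k/(CR^C)\}$, and $\mathcal M\lesssim N^{-6}$.

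\emph{Step 5: proof of \eqref{high} in case (3).} Put $k_0=\lfloor K\log N\rfloor$, $l_0=\lceil N^{1.01}/|s|\rceil$ and $U_1=U_0$. Each of the $D$ sets consists of $l_0$ small summands from each of the first $k_0$ groups, so $k=k_0l_0$. Since $l_0\lesssim N^{0.51}$ and $m\ge N^{0.6}$, the selection fails with probability at most $k_0e^{-cm}$. As required,
\[
\eps\sqrt k/\delta_s\le C\sqrt{k_0}\,N^{0.005}|s|^{-1/6}\lesssim|s|^{-1/10}.
\]

Fix all the sets but one, and let $v_i$ be the sum of the remaining $\eta_j^\circ$ in group $i$. Diagonalizing the low-rank matrix in (iii), restricted to these groups, gives
\[
\Pi=\text{(an affine function of the $\eta_j$)}+\sum_{i\le k_0}v_i'Q_iv_i+\sum_{j\le2r}\pm L_j^2,\qquad Q_i=\tfrac12s\eps^2\Omega_i.
\]
The $L_j$ are linear in $(v_i)$, and $|L_j|\lesssim k_0l_0$, so $|L_j|\le N$. The function $\omega(u^2/N^2)e^{\pm\ii u^2}$ and its second derivative have $L^1$ norms at most $CN^3$. So its Fourier transform also has $L^1$ norm at most $CN^3$. Using this representation for each $L_j$, we obtain
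\begin{equation}\label{product}
\mathcal M\le CN^{6r}\prod_{i\le k_0}\sup_{\mathcal L}\big|\E\exp\{\ii v_i'Q_iv_i+\ii\mathcal L\}\big|,
\end{equation}
where $\mathcal L$ ranges over the real linear forms in the summands of group $i$.

Let $c_0>0$ be a small constant. For large $C_1$ we have $\|Q_i\|\le c_0$, so there is an integer $l\ge1$ with $c_0/2\le l\|Q_i\|\le c_0$. By (iii), $l\lesssim N/|s|$, and hence $2l\le l_0$. Condition on all summands in the group except two blocks of size $l$. Two applications of the Cauchy--Schwarz inequality bound the fourth power of the modulus of the conditional expectation by
\[
\E\cos\Xi,\qquad \Xi=2\tilde v_1'Q_i\tilde v_2.
\]
Here $\tilde v_1,\tilde v_2$ are independent, and each is the difference of two independent copies of a block sum of the $\eta_j^\circ$. Their covariances are at least $lI_r$, and their fourth moments are at most $Cl^2$. Thus $\E\Xi^2\ge c_0^2$ and $\E\Xi^4\le Cc_0^4$. For $c_0$ small, depending only on $b$ and $r$, we get $\E\cos\Xi\le1-c_0^2/4$. By \eqref{product},
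\[
\mathcal M\le CN^{6r}(1-c_0^2/4)^{k_0/4}\le CN^{-6}
\]
when $K$ is large. This completes the proof of \eqref{high}.

\emph{Step 6: replacement.} By \eqref{tail}, we also have $|\mathcal I(s)|\lesssim e^{-R/4}$. Take geometric means of this bound with \eqref{low} and \eqref{high}. Let $f(U,\lambda)=A_R(U)e^{\ii sT(U,\lambda)}$, extended by zero, and let $f^\circ$ be any partial derivative of $f$ of fixed order in $(U,\lambda)$. It is a sum of a bounded number of terms $s^jBe^{\ii sT}$. Hence, for all hybrids, $|\lambda|\le\eps$ and $|s|\le\tau_1$,
\begin{equation}\label{weight}
|\E f^\circ(U,\lambda)|\lesssim w(s):=e^{-R/8}(1+|s|)^{-2}.
\end{equation}
In cases (2) and (3), the Fourier transforms of $\nu_1$ and $\nu_0$ also satisfy
\begin{equation}\label{highnu}
|\hat\nu_1(s)|+|\hat\nu_0(s)|\lesssim e^{-R/8}N^{-3},\qquad \tau_1\le|s|\le\tau_2.
\end{equation}

Let $|s|\le\tau_1$, and take a hybrid with at most one constant summand. Replace one summand $\bar\zeta$ in group $i$ by $\bar\gamma$, and let $U^\circ$ be the array with that summand set to zero. Expand $f^\circ$ about $U^\circ$ to third order, with integral remainder. For $j=1,2$, the $j$th moments of $\bar\zeta$ and $\bar\gamma$ differ by $O(\eps^{4-j})$. Their third and fourth moments are bounded. Given the replaced summand, the array in the remainder is again a hybrid. By \eqref{weight}, the replacement changes $\E f^\circ$ by
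\begin{equation}\label{step}
\lesssim\eps^3\|\E\,\partial_i^3f^\circ(U^\circ,\lambda)\|+\eps^4w(s)\lesssim\eps^3w(s).
\end{equation}
So replacing every $\bar\zeta$, and then moving $\lambda$ to $0$, changes $\E f^\circ$ by $\lesssim\eps w(s)$. In particular,
\[
|\hat\nu_1(s)-\hat\nu_0(s)|\lesssim\eps w(s).
\]

Now assume (ii). Apply the last conclusion to the entries of $\partial_i^3f$ and to an array $U^\circ$ whose only constant summand is zero. After all replacements the array has a symmetric law, and $\partial_i^3f(\cdot,0)$ is odd. Hence $\|\E\,\partial_i^3f(U^\circ,\eps)\|\lesssim\eps w(s)$. Inserting this in the first bound of \eqref{step} and summing over the $N$ summands gives
\[
|\E f(\sU,\eps)-\E f(\sG,\eps)|\lesssim\eps^2w(s).
\]
The function $\lambda\mapsto\E f(\sG,\lambda)$ is even, and its second derivative is $\lesssim w(s)$. Therefore $|\hat\nu_1(s)-\hat\nu_0(s)|\lesssim\eps^2w(s)$.

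\emph{Step 7: inversion.} Both measures are supported in an interval of length $\lesssim1$, so we may assume $|I|\lesssim1$. For each $\tau>0$, Selberg's construction \cite{vaaler} gives integrable functions $S^-\le\I_I\le S^+$. They are at $L^1$ distance at most $C/\tau$ from $\I_I$, and their Fourier transforms vanish outside $[-\tau,\tau]$. Fourier inversion yields, for $\tau\ge1$,
\[
|\nu_1(I)-\nu_0(I)|\lesssim\int_{-\tau}^\tau|\hat\nu_1-\hat\nu_0|+\frac1\tau\int_{-\tau}^\tau|\hat\nu_0|,\qquad
\nu_0(I)\le C\Big(|I|+\frac1\tau\Big)\int_{-\tau}^\tau|\hat\nu_0|.
\]
Take $\tau=\tau_1$ in case (1), and $\tau=\tau_2$ in cases (2) and (3). Step 6, including \eqref{highnu}, then gives \eqref{goal}.
\end{proof}

\subsection{Proof of Theorem \ref{t:est}}
\begin{proof}
After the linear transformation we have $V=I_p$, and we may take $\|a\|=1$. Set
\[
A=\chi(y)\chi(y^{(2)}),\qquad T=a'\hat h(U,\lambda),\qquad S=\sqrt N\,a'(\hat\theta-\theta_0).
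\]
The gradient of $T_0=a'h_0$ in $y_i^{(1)}$ is $-a/(1+\hat t'y_i)$, whose norm is $\gtrsim1$. By Lemmas \ref{l:reg} and \ref{l:red}, case (1) of Lemma \ref{l:comp} applies uniformly in $a$. By Lemma \ref{l:reg}(b) and (c), removing $A$ from the two expectations costs at most $Ce^{-cn}$. Finally, given $Z^{(2)}$, the variable $a'h_0(\sz)=-\sqrt n\sum_iw_ia'Z_i^{(1)}$ is $\mathcal N(0,\sigma_n^2)$ whenever the weights exist.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}
\begin{proof}
\emph{Step 1: the regular part.} Set $T(U,\lambda)=\ell(y)$, $S=\ell(\sy)$ and $A=\chi(y)\{1-\omega(4\ell(y)/x_0)\}$. Differentiating \eqref{dual} gives
\begin{equation}\label{hess}
\partial_i\ell=\frac{2t}{1+t'y_i},\qquad
\nabla^2\ell=\operatorname{diag}\Big\{\frac{-2tt'}{(1+t'y_i)^2}\Big\}-L_{yt}L_{tt}^{-1}L_{ty}.
\end{equation}
The last matrix has rank at most $r$. On the neighborhoods in Lemma \ref{l:comp} we have $x_0/8\le\ell(y)\le2t'\sum y_i$, so $\|t\|\gtrsim1$. Thus (i)--(iii) hold. Since $A=\chi$ on $\{\ell>x_0\}$,
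\begin{equation}\label{smoothpart}
\sup_{x\ge x_0}\big|\E[\chi(\sy)\I\{\ell(\sy)>x\}]-\E[\chi(\sz)\I\{\ell(\sz)>x\}]\big|\le C\eps_*
\end{equation}
in each of the three cases of that lemma. Removing $\chi$ costs $Ce^{-cn}$. This proves (b), because $\eps\le e^{-n/(2K)}$ when $n<K\log N$.

For (a), it remains to prove
\begin{equation}\label{rough}
|\E\phi(\sy)-\E\phi(\sz)|\le C/N,\qquad \phi(y)=\{1-\chi(y)\}\I\{\ell(y)>x\}.
\end{equation}
Both expectations are at most $Ce^{-cn}$. We may therefore assume $n\le C\log N$, so that $m$ is large and $n\le m$.

\emph{Step 2: an expansion for one group.} Let $P_0=\mathcal N(0,I_r)$. Let $P_m$ be the law of $m^{-1/2}\sum_j\xi_{1j}$ plus an independent $\mathcal N(0,m^{-8}I_r)$ vector. We claim that
\begin{equation}\label{tv}
\|P_m-P_0-m^{-1/2}\nu\|_{TV}\le C/m
\end{equation}
for a signed measure $\nu$ with an odd density and $\|\nu\|_{TV}\le C$. This is the classical Edgeworth argument \cite{br}. We include it to show that $C$ depends only on $r,\beta$ and $\rho$.

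Replacing $\xi$ by $\tilde\xi=\xi\,\I\{\|\xi\|\le\sqrt m\}$ changes $P_m$ by at most $C/m$. Put $\varphi(a)=\E\exp(\ii a'\tilde\xi/\sqrt m)$ and $k_3(a)=\E(\ii a'\xi)^3/6$. For $j\le3$, truncation changes the $j$th moments by at most $\beta m^{(j-4)/2}$. For $j\ge4$, the same quantity bounds $\E\|\tilde\xi\|^j$. Hence
\[
m\{\varphi(a)-1\}+\|a\|^2/2-m^{-1/2}k_3(a)
\]
and its derivatives up to order $r+1$ are bounded by $C(1+\|a\|)^4/m$. Consider
\[
\varphi(a)^m\exp(-m^{-8}\|a\|^2/2)-e^{-\|a\|^2/2}\{1+m^{-1/2}k_3(a)\}.
\]
On $\|a\|\le m^{1/10}$, expanding $m\log\varphi$ bounds this function and its derivatives up to order $r+1$ by $Cm^{-1}(1+\|a\|)^Ce^{-\|a\|^2/2}$. On $\|a\|>m^{1/10}$, the bound \eqref{cramer} for $\xi$ gives $|\varphi(a)|\le1-cm^{-4/5}$. There the derivatives of $\varphi^m$ are at most $Cm^{r+1}\exp(-cm^{1/5})$, and the smoothing factor and its derivatives have integrals at most $Cm^{4r}$.

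So the displayed function and its derivatives up to order $r+1$ have $L^1$ norms at most $C/m$. Its inverse Fourier transform at $u$ is then bounded by $Cm^{-1}(1+\|u\|)^{-r-1}$. This proves \eqref{tv}, with $\hat\nu(a)=k_3(a)e^{-\|a\|^2/2}$.

\emph{Step 3: the product measure.} Let $\phi^+(y)$ and $\phi^-(y)$ be the supremum and infimum of $\phi(\tilde y)$ over $\max_i\|\tilde y_i-y_i\|<m^{-3}$. These functions are even and semicontinuous. Since $\sqrt\kappa$ is $1$-Lipschitz in the Euclidean norm,
\[
0\le\phi^\pm\le\I\{\kappa<2\kappa_0\}.
\]
Let $\sy^*$ be $\sy$ with the noise of Step 2 added, so that $\sqrt n\,\sy^*$ has law $P_m^{n}$. With $Q=P_m-P_0$ and all products tensor products, telescoping twice gives
\[
P_m^n-P_0^n=\sum_iP_0^{i-1}QP_0^{n-i}+\sum_{i<j}P_0^{i-1}QP_0^{j-i-1}QP_m^{n-j}.
\]
In each term, first integrate $\phi^\pm(\cdot/\sqrt n)$ over the coordinates that do not carry $Q$. By Lemma \ref{l:reg}(c), the result is at most $Ce^{-cn}$ for all values of the other coordinates. In the first sum, the part $m^{-1/2}\nu$ of $Q$ contributes zero, because $\phi^\pm$ is even. In the second sum, $\|Q\|_{TV}^2\le C/m$. Thus
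\[
|\E\phi^\pm(\sy^*)-\E\phi^\pm(\sz)|\le\frac{Cn^2e^{-cn}}{m}=\frac{Cn^3e^{-cn}}{N}\le\frac CN.
\]
Also $\phi^-(\sy^*)\le\phi(\sy)\le\phi^+(\sy^*)$ outside an event of probability $Cne^{-cm^2}$.

\emph{Step 4: removing the noise.} To obtain \eqref{rough}, it now suffices to show that $\E(\phi^+-\phi^-)(\sz)\le Cnm^{-3}$. Lemma \ref{l:reg}(b) gives $\|\nabla\chi(y)\|\le C(2+\|y\|_*)^C$, so the oscillation of $\chi$ satisfies this bound.

For the indicator, \eqref{primal} shows that $\ell(y)\le x$ if and only if $0$ belongs to the compact convex set
\[
\mathcal C(y)=\Big\{\sum_iw_iy_i:\ w_i>0,\ \sum_iw_i=1,\ -2\sum_i\log(nw_i)\le x\Big\}.
\]
Moving each $y_i$ by at most $m^{-3}$ moves this set by at most $m^{-3}$ in Hausdorff distance. By convexity, the indicator can change only if $0$ is within $m^{-3}$ of the boundary of $\mathcal C(y)$.

Now $\mathcal C(\sz)=\bar\sz+\mathcal C(\sz-\bar\sz)$, where the mean $\bar\sz\sim\mathcal N(0,n^{-2}I_r)$ is independent of $\sz-\bar\sz$. The $u$-neighborhood of the boundary of a convex set in $\R^r$ has standard Gaussian measure at most $C_ru$ \cite[Section 3]{br}. Conditioning on $\sz-\bar\sz$ gives the bound $Cnm^{-3}$. This proves \eqref{rough}, which with \eqref{smoothpart} proves (a).
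\end{proof}

\subsection{Proof of Theorem \ref{t:over}}
\begin{proof}
Set $T(U,\lambda)=\ell(y)-J(U,\lambda)$, so that $T_0=\ell(y)-\ell(y^{(2)})$. Take $S=W$ and
\[
A=\chi(y)\chi(y^{(2)})\{1-\omega(4T_0/x_0)\}.
\]
Lemmas \ref{l:reg} and \ref{l:red} give the derivative bounds, the symmetry (ii), and the approximation of $S$ required in Lemma \ref{l:comp}.

On the neighborhoods in that lemma we have $T_0\ge x_0/8$. Write $t=t(y)$. If $\|t^{(1)}\|$ is smaller than the radius in Lemma \ref{l:reg}(a), then
\[
x_0/8\le T_0\le L(y,t)-L\big(y,(0,t^{(2)})\big)\lesssim\|t^{(1)}\|.
\]
So $\|t^{(1)}\|\gtrsim1$ in any case. Apply \eqref{hess} to $y$ and to $y^{(2)}$. The first $p$ coordinates of $\partial_iT_0$ are $2t^{(1)}/(1+t'y_i)$. Up to a matrix of rank at most $2r$, the Hessian is block diagonal with
\[
\Omega_i=-\frac{2tt'}{(1+t'y_i)^2}+\frac{2\hat t\hat t'}{(1+\hat t'y_i)^2}.
\]
The upper left $p\times p$ block of $\Omega_i$ has norm $2\|t^{(1)}\|^2/(1+t'y_i)^2\gtrsim1$. Thus (i)--(iii) hold.

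Outside an event of probability $C(N^{-1}+e^{-cn})$, we have $\kappa(\sy)\ge\kappa_0$ and $|W-T_0(\sy)|\le x_0/2$. Then $W>x\ge x_0$ implies $A(\sy)=1$. Likewise $T_0(\sz)>x$ and $\kappa(\sz)\ge\kappa_0$ imply $A(\sz)=1$. Lemma \ref{l:comp} now gives the two stated bounds, with $n<K\log N$ handled as in Theorem \ref{t:main}(b).

In view of the bound in (b), the last assertion needs a proof only for fixed $n$. Then $\sy$ converges in law to $\sz$. By Lemma \ref{l:red}, for every $\kappa_0>0$ we have $W-T_0(\sy)\to0$ in probability on $\{\kappa(\sy)\ge\kappa_0\}$. If $0$ is outside the hull of $\sy$, both variables are infinite by convention. The remaining event has upper limiting probability at most
\[
\Pr\{\kappa(\sz)\le\kappa_0,\ 0\in\operatorname{conv}(\sz)\}.
\]
This tends to zero with $\kappa_0$, since $0$ is almost surely not on the boundary of the hull of $\sz$. Hence $W$ converges in law to $T_0(\sz)$ on $[0,\infty]$, and $\Pr(W=\infty)\to\pi_{n,r}$. Since $F_{n,r,p}$ is continuous, the distribution functions converge uniformly.
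\end{proof}

\subsection{Proof of Theorem \ref{t:low}}
\begin{proof}
Each $F_{n,r}(x_0)$ is positive, since $\ell$ vanishes and is continuous at arrays of full rank with zero sum. The limit as $n\to\infty$ is also positive. So $f_0:=\inf_{n>r}F_{n,r}(x_0)>0$.

Let $M\ge1$ be a large constant, and put $\lambda=M^{-k}N^{1-k/2}$. Take $\theta_0=0$ and
\[
X=Z_0+M\sqrt N(B-\lambda/N)e_1.
\]
Here $Z_0\sim\mathcal N(0,I_r)$, $B$ is an independent Bernoulli variable with mean $\lambda/N$, and $e_1$ is the first unit vector. The second term has variance and $k$th absolute moment at most one. Hence $I_r\le\Sigma\le2I_r$, $\E\|\xi\|^k\le C$ and $|\E e^{\ii a'\xi}|\le e^{-\|a\|^2/4}$.

Given that all $N$ Bernoulli variables vanish, the sample is a standard Gaussian vector in $\R^{Nr}$ shifted by a vector of length $M\lambda$. The event $\{\ell_G(0)\le x\}$ is symmetric. The symmetrized likelihood ratio is $e^{-M^2\lambda^2/2}\cosh(M\lambda Z_*)$, with $Z_*$ standard normal, and its $L^1$ distance from one is $O(M^2\lambda^2)$. So the conditional probability of the event is at most $F_{n,r}(x)+CM^2\lambda^2$.

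Suppose next that exactly one Bernoulli variable equals one. The array $(\eps\sum_jX_{ij})_i$ is then a Gaussian array $y^\circ$, with $\E\|y^\circ\|_*^2\le C$, plus $Me_1$ in one group. If $\ell_G(0)\le x_1$, the optimal weights $v_i=nw_i$ satisfy
\[
\sum_i(v_i-1-\log v_i)\le x_1/2.
\]
Hence $c\le v_i\le C$ and $\sum(v_i-1)^2\le C$. The moment constraint gives $cM\le\|\sum v_iy_i^\circ\|\le C\|y^\circ\|_*$. The conditional probability is therefore at most $C/M^2$, with $C$ independent of $M$. Fix $M$ so that this is at most $f_0/2$.

The probabilities of no success, one success and several successes are at most $1-\lambda+\lambda^2$, $\lambda$ and $\lambda^2$. Therefore
\[
\Pr\{\ell_G(0)\le x\}\le F_{n,r}(x)-\lambda f_0/2+O(\lambda^2),
\]
uniformly in $n>r$ and $x\in[x_0,x_1]$. Since $\lambda\to0$, the theorem follows.
\end{proof}

\end{document}
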